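# A Lower Bound Linear in the Number of Facilities for Randomized Online Non-metric Facility Service Leasing

Claude

*Autonomous unpublished manuscript*

**Keywords:** Facility Location, Service Leasing, Lower Bounds, Randomized Online Algorithms, Competitive Analysis.

**Abstract:** In the *Online Non-metric Facility Service Leasing* problem (non-metric OFSL) of Markarian and Khallouf, a client pays once for connecting to a facility, however many services it receives there. The known lower bounds do not use this feature. For unrestricted randomized algorithms and $m$ facilities, they stop at $\Omega(\sqrt m)$. We raise this to $\Omega(m)$, using one lease type of exponential length and doubly exponentially many clients and services. More precisely, for any fixed number of lease types, longest lease length $l$, and no limit on clients, services, or running time, the optimal randomized competitive ratio is
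$$\Theta\left(\min\left\{l,\ \frac{m}{\log(2+m/\log 2l)}\right\}\right).$$
A lower bound of $\Omega(m/\log m)$ holds already with at most $2^m$ clients and services. For $n$ clients with $\sqrt m\le\log n\le m$, we show that the guarantee stated by Markarian and Khallouf cannot be improved by more than a factor $O((\log\log n)^2)$ on instances with one lease type of length at most $\log n$.

## 1 INTRODUCTION

A community that leases medical services at several clinics has a reason to place related services together: a patient who needs all of them then makes a single trip. Which services are related becomes clear only as patients arrive. Markarian and Khallouf (2021) captured this situation in the *Online Non-metric Facility Service Leasing* problem (non-metric OFSL). They gave a randomized algorithm with a stated competitive ratio of $O(\log(n+ml)\log(Lm))$, where:

- $n$ is the number of clients,
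- $m$ is the number of facilities,
- $L$ is the number of lease types,
- $l=l_{max}$ is the length of the longest lease.

They asked for better ratios and for lower bounds against all randomized algorithms.

We study this question when facilities are few and clients are many. The available lower bounds come from set cover, which uses a single service. They have a ceiling, because unweighted online set cover admits ratio $O(\sqrt m\log m)$ however many requests arrive. We show that shared connections remove this ceiling. Let
$$R(m,l)=\min\left\{l,\ \frac{m}{\log(2+m/\log 2l)}\right\}.$$
Our results concern randomized algorithms with unlimited running time, against an oblivious adversary.

- With no limit on clients and services, every algorithm has ratio $\Omega(R(m,l))$, even with one lease type and no dormant fees (Theorem 1).
- With at most $n$ clients and $n$ services, every algorithm has ratio $\Omega(h/\log h)$, where $h=\min\{m,\log n\}$. One lease type of length at most $h$ suffices (Theorem 2).
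- There exists an $O(L^2R(m,l))$-competitive algorithm for arbitrary prices and dormant fees (Theorem 3).

For fixed $L$ and $\varepsilon>0$, and unlimited clients and services, this gives the following regimes.

| Longest lease | Optimal ratio |
|---|---|
| $l\le m/\log m$ | $\Theta(l)$ |
| $m/\log m\le l\le 2^{m^{1-\varepsilon}}$ | $\Theta(m/\log m)$ |
| $l\ge 2^{\varepsilon m}$ | $\Theta(m)$ |

**Outline.** Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 construct and analyze the hard instance. Sections 6 and 7 give the matching algorithm and its analysis. Section 8 discusses what remains open.

## 2 RELATED WORK

Online leasing goes back to the Parking Permit problem, whose randomized ratio is $\Theta(\log L)$ (Meyerson, 2005). Online non-metric facility location admits ratio $O(\log m\log n)$ (Alon et al., 2006). Non-metric OFSL contains both problems, as well as online set cover.

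For set cover, Korman (2004) proved an $\Omega(\log m\log n)$ bound against polynomial-time algorithms, assuming NP $\not\subseteq$ BPP. His work also gives the $O(\sqrt m\log m)$ ratio mentioned above, with unlimited computation. The strongest unconditional bounds we know are recent. Doron-Arad and Naor (2026) proved $\Omega(\sqrt m)$, and $\Omega(m/\log m)$ for algorithms restricted to $\mathrm{poly}(m)$ memory. Levin (2026) proved $\Omega(\log n\log m/(\log\log n+\log\log m))$ for $\log^2n\le m\le 2^n$. Theorem 2 reaches the range $\log n>\sqrt m$, which Levin's theorem excludes. Against deterministic algorithms, $\Omega(m)$ is elementary.

Castenow et al. (2020) study clients with several demands in a metric space. Their lower bound in the number of services comes from discounts on bundles. Our prices are additive, and services interact only through connections.

Several of our ingredients have precedents. Lemma 4 is a lower bound for an online label-covering game. Hoppenworth et al. (2026) use such a problem, online Min-Rep, for directed network design. Here all label constraints must additionally be expressed through the same $m$ facilities, which we achieve by a fooling-set argument in the style of communication complexity. Repeatedly merging groups of equal size is a familiar adversary strategy (see, e.g., Henzinger et al., 2021). Our random blocks resemble the union-expanding families of Doron-Arad and Naor. Our algorithm follows the approach of Kesselheim et al. (2026): pass to a known input distribution by minimax, and track the posterior distribution of the optimum.

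## 3 PROBLEM DESCRIPTION

**Definition 1.** *(non-metric OFSL) There are $m$ facilities, $k$ services, and $L$ lease types of length at most $l$. Each facility offers some of the services. An offered service has, at that facility, a nonnegative price for each lease type and a nonnegative dormant fee, due on every day on which it is not leased there. These data are known in advance.*

*The input is a finite sequence of days. Each day reveals a set of clients, their requested services, and their nonnegative connecting costs. On that day, each client must be connected to facilities so that every service it requests is currently leased at one of them. Each client–facility connection is paid once. The objective is the sum of leasing costs, dormant fees, and connecting costs.*

Like Markarian and Khallouf, we use aligned leases. Each type cuts time into consecutive *windows* of its length. A *lease* consists of a facility, a service, and a window. It is *current* on the days of that window, and can be bought on any of them at full price.

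Alignment is not essential. Our lower bound credits the algorithm with every lease it buys for the whole input. Our upper bound loses a factor of two if leases may start on any day, since two aligned leases cover an unaligned one.

An algorithm is *$r$-competitive* if its expected cost is at most $r\cdot Opt$ on every fixed input. We write $\log$ for the binary logarithm and $[q]$ for $\{1,\dots,q\}$.

## 4 INSTANCE CONSTRUCTION

Services are placed at the leaves of a tree and clients at its inner nodes. A cheap solution assigns consistent labels to all nodes, and every label of the root gives such a solution. The consistency rules are random and are revealed from the leaves upward. Thus, each day ties together groups for which the algorithm has already made separate choices.

Fix integers $q\ge6$ and $t\ge4$, and set
$$\theta=1-\exp(-36q2^{-t}),\qquad T=\left\lceil\frac{6q}{\ln(1/\theta)}\right\rceil .$$

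**Words and Labels.** We need two combinatorial objects.

**Lemma 1.** *There is a set $Z\subseteq[16]^q$ of $2^q$ words, any two of which agree in at most $q/2$ positions.*

*Proof.* A word agrees in more than $q/2$ positions with at most $2^q16^{q/2}=8^q$ words, itself included. Greedy selection therefore finds at least $16^q/8^q$ words. □

Let $\Lambda=[q2^t]$ be the set of *labels*. Given *blocks* $B_\lambda\subseteq[q]$ for $\lambda\in\Lambda$, define
$$\beta(E)=\{\lambda: B_\lambda\subseteq E\},\qquad \mathcal F=\{\beta(E):E\subseteq[q],\ |E|\le q/2\}.$$
Note that $|\mathcal F|+1\le2^q$.

**Lemma 2.** *There are blocks of size at most $t$ such that, for all $P,P'\in\mathcal F$, a uniformly random permutation $\pi$ of $\Lambda$ satisfies $\Pr[\pi(P)\cap P'\ne\emptyset]\le\theta$.*

*Proof.* Form each block independently from $t$ independent uniform elements of $[q]$. For $|E|\le q/2$,
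$$\mathbb E\,2^{|\beta(E)|}\le(1+2^{-t})^{q2^t}\le e^q .$$
Hence $\Pr[|\beta(E)|>3q]\le(e/8)^q<2^{-q}$. By a union bound, we can fix blocks for which all members of $\mathcal F$ have size at most $3q$.

Now reveal the images of the elements of $P$ one at a time. Given the earlier images, each lands in $P'$ with probability at most $3q/(q2^t-3q)\le6\cdot2^{-t}\le1/2$. So all of them miss $P'$ with probability at least $(1-6\cdot2^{-t})^{3q}\ge\exp(-36q2^{-t})$. □

Fix such words and blocks. For words $a,c$, write $\beta(a,c)=\beta(\{i:a_i=c_i\})$. If $a,c\in Z$ are distinct, then $\beta(a,c)\in\mathcal F$.

**Tree.** Take the complete $T$-ary tree of height $T$, with leaves at height $0$. Each non-root node $u$ receives an independent uniform permutation $\pi_u$ of $\Lambda$. If $x=v_0,v_1,\dots,v_T$ is the path from a leaf to the root, put
$$\pi_{v_\tau,x}=\pi_{v_0}\circ\cdots\circ\pi_{v_{\tau-1}}.$$
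We call $v_1,\dots,v_T$ the *ancestors* of $x$.

**Facilities.** There are $32q$ facilities, forming a *left* and a *right* copy of $Q=[q]\times[16]$. We identify a word $z$ with the set $\{(i,z_i):i\in[q]\}\subseteq Q$. There is one lease type, of any length $l\ge T$. Dormant fees are zero.

**Services.** For each leaf $x$ and all $a,b\in Z$, there is a service $(x,a,b)$. It is offered only:

- at the left facilities in $a$, for price $1$;
- at the right facilities outside $b$, for price $0$.

The number of services is $k=4^qT^T$.

**Clients.** For each node $v$ of height $\tau\ge1$ and all $c,d\in Z$, a client $(v,c,d)$ arrives on day $\tau$. Its connecting cost is:

- $0$ to the left facilities outside $c$;
- $T^{\tau-1}$ to the right facilities in $d$;
- $2qk$ to all other facilities, which we call *far*.

Day $\tau$ has $4^qT^{T-\tau}$ clients, so there are at most $k$ clients in total. Giving every client of day $\tau$ one connection of cost $T^{\tau-1}$ costs exactly $k/T$.

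**Requests.** Client $(v,c,d)$ requests service $(x,a,b)$ if and only if $v$ is an ancestor of $x$ and
$$\pi_{v,x}(\beta(b,d))\cap\beta(a,c)=\emptyset. \tag{1}$$
Only the requests are random. Those of day $\tau$ are determined by the permutations at heights below $\tau$.

## 5 LOWER BOUND ANALYSIS

**Offline Cost.** We first exhibit the cheap solution.

**Lemma 3.** *For every outcome of the permutations, there is a solution of cost at most $2tk$ without far connections.*

*Proof.* Give the root any label. For each child $u$ of a node $v$, set $\lambda_u=\pi_u(\lambda_v)$. Take all free leases and free connections. In addition, lease $(x,a,b)$ at the left facilities $(i,a_i)$ with $i\in B_{\lambda_x}$, and connect $(v,c,d)$ to the right facilities $(i,d_i)$ with $i\in B_{\lambda_v}$. The cost is at most $tk+T\cdot tk/T$.

Suppose that $(v,c,d)$ requests $(x,a,b)$. Since $\lambda_x=\pi_{v,x}(\lambda_v)$, condition (1) gives $\lambda_x\notin\beta(a,c)$ or $\lambda_v\notin\beta(b,d)$.

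In the first case, $a_i\ne c_i$ for some $i\in B_{\lambda_x}$. The service is leased at the left facility $(i,a_i)$, which the client reaches for free. In the second case, $d_i\ne b_i$ for some $i\in B_{\lambda_v}$. The client is connected to the right facility $(i,d_i)$, where the service is leased for free. □

**Labeling the Tree Online.** The next lemma says that consistent labels cannot be chosen online, even if each node may choose a whole member of $\mathcal F$. The symbol $\bot$ means that a node makes no choice.

**Lemma 4.** *Let every node $v$ receive a value $P_v\in\mathcal F\cup\{\bot\}$ that is a function of the permutations. Suppose that:*

*(a) if $v$ has height $\tau\ge1$, then $P_v$ depends only on the permutations at heights below $\tau$;*

*(b) if $v$ is an ancestor of a leaf $x$ and $P_v,P_x\ne\bot$, then $\pi_{v,x}(P_v)\cap P_x\ne\emptyset$.*

*Then, over the permutations, a uniform leaf $x$, and a uniform ancestor $v$ of $x$,*
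$$\Pr[P_x\ne\bot\text{ and }P_v\ne\bot]\le1/4 .$$

*Proof.* For each leaf $x$ and $P\in\mathcal F$, let $w_0(x,P)=1$. With $v$ the ancestor of $x$ at height $\tau$, let
$$w_\tau(x,P)=w_{\tau-1}(x,P)\cdot\begin{cases}1&\text{if }P_v=\bot,\\ 1/\theta&\text{if }P_v\ne\bot\text{ and }\pi_{v,x}(P_v)\cap P\ne\emptyset,\\ 0&\text{otherwise.}\end{cases}$$
Put $Y_\tau(x)=1+\sum_{P\in\mathcal F}w_\tau(x,P)$, and let $\Phi_\tau$ be the average of $\ln Y_\tau(x)$ over all leaves. Then $\Phi_0\le q\ln2$.

Fix a node $v$ of height $\tau$, and condition on the permutations at heights below $\tau-1$. By (a), this determines $w_{\tau-1}$. For a fixed $C\in\mathcal F\cup\{\bot\}$, let $Y^C_\tau(x)$ be the value that $Y_\tau(x)$ would take if $P_v$ were $C$. For a child $u$ of $v$, let $\Delta_u(C)$ be the average of $\ln(Y^C_\tau(x)/Y_{\tau-1}(x))$ over the leaves $x$ in the subtree of $u$.

For these leaves, $\pi_{v,x}$ is uniform and depends only on $\pi_u$. Lemma 2 gives $\mathbb E\,Y^C_\tau(x)\le Y_{\tau-1}(x)$. By the inequality of arithmetic and geometric means, $\mathbb E\,e^{\Delta_u(C)}\le1$. For fixed $C$, the variables $\Delta_u(C)$ of different children are independent. Jensen's inequality now gives
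$$\mathbb E\sum_u\Delta_u(P_v)\le\mathbb E\ln\sum_C\prod_ue^{\Delta_u(C)}\le\ln\sum_C\prod_u\mathbb E\,e^{\Delta_u(C)}\le q\ln2 .$$

The average increase of $\ln Y$ over the leaves below $v$ is $\frac1T\sum_u\Delta_u(P_v)$. Hence $\mathbb E[\Phi_\tau-\Phi_{\tau-1}]\le(q\ln2)/T$, and $\mathbb E\,\Phi_T\le2q\ln2$.

Every leaf has $Y_T(x)\ge1$. If $P_x\ne\bot$ and exactly $j$ ancestors of $x$ have a value other than $\bot$, then (b) gives $Y_T(x)\ge w_T(x,P_x)=\theta^{-j}$. The probability $p$ in the statement therefore satisfies
$$pT\ln(1/\theta)\le\mathbb E\,\Phi_T\le2q\ln2 .$$
By the choice of $T$, we get $p\le(\ln2)/3<1/4$. □

**Online Cost.** An algorithm need not use labels at all. We show that labels can nevertheless be extracted from any cheap solution.

**Lemma 5.** *Every deterministic online algorithm has expected cost at least $qk/40$.*

*Proof.* We may assume that no far connection is used. Instead of its first far connection, an algorithm can buy all leases and use all connections that are not far from then on. This costs at most $2qk$ and is feasible by Lemma 3.

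Let $A(x,a,b)\subseteq a$ be the set of left facilities at which $(x,a,b)$ is ever leased. Let $S(v,c,d)\subseteq d$ be the set of right facilities to which $(v,c,d)$ is connected. Suppose that
$$A(x,a,b)\subseteq c\quad\text{and}\quad S(v,c,d)\subseteq b. \tag{2}$$
Then every left facility leasing the service is far from the client, and no right facility connected to the client offers the service. By feasibility, $(v,c,d)$ does not request $(x,a,b)$.

Fix $b,c\in Z$, and define values as follows.

- For a leaf $x$, take the first $a\in Z\setminus\{c\}$ with $A(x,a,b)\subseteq c$, and set $P_x=\beta(a,c)$.
- For an inner node $v$, take the first $d\in Z\setminus\{b\}$ with $S(v,c,d)\subseteq b$, and set $P_v=\beta(b,d)$.
- If there is no such word, the value is $\bot$.

Condition (a) of Lemma 4 holds because connections are made on the day of arrival. Condition (b) holds because the chosen words satisfy (2), so (1) must fail.

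Now choose $b,c\in Z$ independently and uniformly, and choose $x,v$ as in Lemma 4. Then
$$\Pr[P_x=\bot]+\Pr[P_v=\bot]\ge3/4. \tag{3}$$

Call a subset of $Q$ *small* if it has at most $q/20$ elements, and *large* otherwise. The number of small sets is at most
$$\sum_{i\le q/20}\binom{16q}{i}\le(320e)^{q/20}\le2^{q/2}.$$

Fix the permutations, $x$, and $b$. If $A(x,a,b)=A(x,c,b)$ for some $a\ne c$, then $A(x,a,b)\subseteq c$, so $P_x\ne\bot$ for this $c$. The words $c$ for which $P_x=\bot$ thus have pairwise distinct sets $A(x,c,b)$. At most $2^{q/2}$ of these sets are small, and $|Z|=2^q$. Therefore
$$\Pr[A(x,c,b)\text{ is large}]\ge\Pr[P_x=\bot]-2^{-q/2}.$$
Likewise, for fixed $v$ and $c$, the words $b$ for which $P_v=\bot$ have pairwise distinct sets $S(v,c,b)$. Therefore
$$\Pr[S(v,c,b)\text{ is large}]\ge\Pr[P_v=\bot]-2^{-q/2}.$$

The service $(x,c,b)$ is uniform, and $(v,c,b)$ is a uniform client of a uniform day. By (3) and $q\ge6$, the expected cost is at least
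$$k\,\mathbb E|A(x,c,b)|+k\,\mathbb E|S(v,c,b)|\ge\frac{qk}{20}\left(\frac34-2^{1-q/2}\right)\ge\frac{qk}{40}.\qquad\square$$

By Lemmas 3 and 5 and Yao's principle (Yao, 1977), every randomized algorithm has ratio at least
$$\frac{q}{80t}\qquad\text{whenever } m\ge32q\text{ and } l\ge T. \tag{4}$$
Any extra facilities offer no services.

**Choosing the Parameters.** Every ratio is at least $1$, and $R(m,l)\le\min\{m,l\}$. We may thus assume that $m$ and $l$ exceed a large constant.

*Case 1: $\log2l\le\sqrt m$.* Here $R(m,l)=O(\min\{l,m/\log m\})$. Take
$$q=\lfloor\min\{m,\,l\ln l\}/32\rfloor,\qquad t=\lceil\log(36q^2)\rceil .$$
Then $\theta\le36q2^{-t}\le1/q$, so $T\le\lceil6q/\ln q\rceil\le l$. The bound (4) is $\Omega(q/\log q)=\Omega(\min\{l,m/\log m\})$.

*Case 2: $\log2l>\sqrt m$.* Take
$$q=\lfloor m/32\rfloor,\qquad t=\lceil\log(16+72q/\ln l)\rceil .$$
Then $36q2^{-t}\le\frac12\ln l$, so $\ln(1/\theta)\ge1-\theta\ge l^{-1/2}$. Since $6q\le\sqrt l$, we have $T\le\lceil6q\sqrt l\rceil\le l$. The bound (4) is $\Omega(m/\log(2+m/\log2l))$.

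The two cases prove the following.

**Theorem 1.** *With no limit on clients and services, every randomized online algorithm for non-metric OFSL has competitive ratio $\Omega(R(m,l))$. This holds with one lease type, no dormant fees, and all clients and connecting costs known in advance. In particular, the ratio is $\Omega(m)$ when $l=2^{\Omega(m)}$.*

To bound the size of the instance, let $h=\min\{m,\log n\}$ be large, and take $q=\lfloor h/32\rfloor$, $t=\lceil\log(36q^2)\rceil$, and $l=T$. Then $T\le\lceil6q/\ln q\rceil\le q$, and
$$\log k=2q+T\log T\le12q\le\log n .$$
So (4) also gives the following.

**Theorem 2.** *Let $h=\min\{m,\log n\}$ be sufficiently large. Every randomized online algorithm has ratio $\Omega(h/\log h)$ on instances with $m$ facilities, at most $n$ clients, at most $n$ services, one lease type of length at most $h$, and no dormant fees.*

For $\sqrt m\le\log n\le m$, this is $\Omega(\log n/\log\log n)$. The guarantee stated by Markarian and Khallouf reads $O(\log n\log\log n)$ on the same instances.

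## 6 ONLINE ALGORITHM

We now match Theorem 1. Fix the data known in advance. It suffices to handle inputs drawn from a known distribution.

**Lemma 6.** *Suppose that every finitely supported input distribution admits an online algorithm of expected cost at most $r\,\mathbb E[Opt]$. Then an $r$-competitive randomized algorithm exists.*

*Proof.* We may restrict purchases to current leases, so each day offers finitely many decisions. On a finite set of inputs, there are then finitely many deterministic algorithms. The minimax theorem, applied to the payoff $\text{cost}-r\cdot Opt$, gives a randomized algorithm that is $r$-competitive on this set.

Describe a randomized algorithm by its distribution over feasible decisions, conditioned on each input prefix and each sequence of earlier decisions. These descriptions form a product of finite-dimensional simplices, which is compact. The expected cost on a fixed input is a polynomial in finitely many coordinates. Thus each input defines a closed set of algorithms that are $r$-competitive on it. Any finitely many of these sets intersect, so all of them do. □

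**Posteriors and Samples.** Fix a finitely supported distribution. For each input, fix an optimal solution that buys its leases on the first day of their windows. Write $Lease^*$, $Conn^*$, and $Dorm^*$ for the expectations of its three costs.

Let $\Pr_\tau$ denote probability conditioned on the input up to day $\tau$, including whether it has already ended. The *posterior* of a lease or connection is the $\Pr_\tau$-probability that the optimum uses it. Stopping on the first day on which $\Pr_\tau[\mathcal E]\ge\eta$ gives, for every event $\mathcal E$ about the input,
$$\Pr\big[\exists\tau:\ {\Pr}_\tau[\mathcal E]\ge\eta\big]\le\Pr[\mathcal E]/\eta. \tag{5}$$

A *sample* on day $\tau$ is the optimum of an input drawn from $\Pr_\tau$. It serves today's clients and has the same conditional distribution as the true optimum.

**Parameters.** Let
$$\kappa=\tfrac14\ln\frac m{\ln2l}.$$
Algorithm 1 is used when $\kappa\ge L$, with
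$$\eta=\frac1{8\kappa e^{2\kappa}\ln2l}\le\frac1{2L},\qquad N=\lceil4e^\kappa\ln2l\rceil .$$
Each lease $g$, of price $p_g$, draws once an independent exponential variable $\xi_g$ of mean $1$. Let $W_{s,I}$ be the amount that the optimum spends on leases of service $s$ for window $I$.

**Algorithm 1: Reaction to day $\tau$.**

*Phase 1.* Select the following current leases, and buy those not yet owned.

- (i) Select every lease of posterior at least $\eta$.
- (ii) For each service $s$ and current window $I$, let $M_{s,I}$ be the least $M\ge0$ with $\Pr_\tau[W_{s,I}>M]\le1/(2L)$. Select each lease $g$ of $s$ for $I$ with $p_g\le(1+\xi_g)LM_{s,I}/\kappa$.

*Phase 2.* Draw independent samples $X_0,\dots,X_N$.

- (iii) Connect each of today's clients to every facility that some sample uses for it.
- (iv) Call $s$ *missed* if each of $X_1,\dots,X_N$ has a current lease of $s$ that was not selected in Phase 1. For each missed service, buy its current leases in $X_0$.

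For each service, the algorithm owns all its current leases in at least one sample, and it has made that sample's connections for today. The solution is therefore feasible.

## 7 COMPETITIVE ANALYSIS

We bound the steps separately.

**Lemma 7.** *For any $0<\eta\le1/(2L)$, step (i) has expected cost at most $Lease^*/\eta$. An algorithm that performs it pays at most $2\,Dorm^*$ in expected dormant fees.*

*Proof.* The first claim follows by applying (5) to each lease. If the algorithm pays a dormant fee today, then each of the $L$ current leases that would avoid it has posterior below $\eta$. The optimum thus pays the same fee with conditional probability at least $1/2$. □

**Lemma 8.** *Step (ii) has expected cost at most $(4L^2m/\kappa)\,Lease^*$.*

*Proof.* Fix $s$ and $I$. Let $M^*$ be the largest value of $M_{s,I}$ computed during $I$, or $0$ if none is computed. If $M^*>y$, then $\Pr_\tau[W_{s,I}>y]>1/(2L)$ on some day. By (5), $\Pr[M^*>y]\le2L\Pr[W_{s,I}>y]$. Integrating over $y\ge0$ gives $\mathbb E M^*\le2L\,\mathbb EW_{s,I}$.

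There are at most $m$ leases of $s$ for $I$. Step (ii) pays at most $(1+\xi_g)LM^*/\kappa$ for lease $g$, and $\xi_g$ is independent of $M^*$. Summing over $g$, $s$, and $I$ proves the claim. □

**Lemma 9.** *Given the input up to day $\tau$, each service $s$ is missed on that day with probability at most $1/l$.*

*Proof.* Let $\mathcal E$ be the event that $W_{s,I}\le M_{s,I}$ for all $L$ current windows. Then $\Pr_\tau[\mathcal E]\ge1/2$. As a function of the variables $\xi_g$, define
$$f(\xi)={\Pr}_\tau[\mathcal E,\text{ and all current leases of }s\text{ in the optimum are selected}].$$

If $M_{s,I}>0$, a lease $g$ of $s$ for $I$ is selected with probability at least $\exp(-\kappa p_g/(LM_{s,I}))$, independently of other leases. If $M_{s,I}=0$, then on $\mathcal E$ the optimum's leases of $s$ for $I$ are free, and so are selected. For each input in $\mathcal E$, multiplying over leases and windows gives probability at least $e^{-\kappa}$. Hence $\mathbb Ef\ge e^{-\kappa}/2$.

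The variable $\xi_g$ affects $f$ only if $g$ has posterior below $\eta$ and $p_g>LM_{s,I}/\kappa$. Changing it changes $f$ by at most
$$y_g={\Pr}_\tau[\mathcal E,\text{ and the optimum uses }g]\le\eta .$$
On $\mathcal E$, the optimum uses at most $\kappa/L$ such leases per window. Summing over these leases, $\sum y_g\le\kappa$, and so $\sum y_g^2\le\eta\kappa$.

A function of independent variables with differences bounded by $y_g$ satisfies $\Pr[f\le\mathbb Ef-\delta]\le\exp(-2\delta^2/\sum y_g^2)$ (McDiarmid, 1989). Thus
$$\Pr[f\le e^{-\kappa}/4]\le\exp\left(-\frac{e^{-2\kappa}}{8\eta\kappa}\right)=\frac1{2l}.$$
If $f>e^{-\kappa}/4$, then $s$ is missed with probability at most $(1-e^{-\kappa}/4)^N\le1/(2l)$. □

**Total Cost.** Step (iii) has expected cost at most $(N+1)\,Conn^*$.

Given the input so far, $X_0$ is independent of which services are missed. By Lemma 9, the expected cost of step (iv) on a day is at most $1/l$ times the expected price of the optimum's current leases. A lease is current on at most $l$ days, so step (iv) costs at most $Lease^*$ in total.

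Since $\ln2l=me^{-4\kappa}$ and $\kappa\ge1$, both $1/\eta=8m\kappa e^{-2\kappa}$ and $N+1$ are $O(m/\kappa)$. With Lemmas 7 and 8, Algorithm 1 has expected cost $O(L^2m/\kappa)\cdot\mathbb E[Opt]$.

**The Remaining Cases.** Two simpler rules complete the bound.

**Lemma 10.** *Expected costs of at most $l\cdot\mathbb E[Opt]$ and at most $2Lm\cdot\mathbb E[Opt]$ are each achievable.*

*Proof.* For the first bound, draw one sample each day and copy its current leases and today's connections. The expected cost is at most $l\cdot Lease^*+Conn^*+Dorm^*$.

For the second, perform step (i) with $\eta=1/(2Lm)$, and make every connection of posterior at least $1/m$. For each requested service of a client, some facility serves it in the optimum with conditional probability at least $1/m$. The algorithm makes that connection. One of the $L$ current leases of the service at that facility has posterior at least $1/(Lm)$ and is bought, so the solution is feasible. Connections cost at most $m\cdot Conn^*$ in expectation, and Lemma 7 bounds the rest. □

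Finally, $\log(2+m/\log2l)=O(\max\{1,\kappa\})$. So the ratio $O(L^2m/\log(2+m/\log2l))$ is achieved by Algorithm 1 if $\kappa\ge L$, and by the second rule of Lemma 10 if $\kappa<L$. Applying Lemma 6 and Theorem 1, we obtain the following.

**Theorem 3.** *With unlimited computation, non-metric OFSL admits a randomized online algorithm with competitive ratio*
$$O\left(\min\left\{l,\ Lm,\ \frac{L^2m}{\log(2+m/\log2l)}\right\}\right).$$
*For every fixed $L$, with no limit on clients and services, the optimal randomized ratio is therefore $\Theta(R(m,l))$.*

## 8 DISCUSSION & FUTURE WORK

The proof of Lemma 5 uses only the final set of leases. The lower bounds therefore survive even if the algorithm may choose all its leases retroactively. Committing to connections on the day of arrival is enough to cause the loss.

Three questions remain. First, our bounds differ by a factor of up to $O(L^2)$. The Parking Permit problem shows that some dependence on $L$ is necessary, but we do not determine it.

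Second, our $\Omega(m)$ instances have doubly exponentially many clients, while $2^m$ clients suffice for $\Omega(m/\log m)$. For fixed $L$, Theorem 3 shows that a linear ratio needs exponentially long leases. It does not show that it needs more than $2^{O(m)}$ clients.

Third, the construction relies on non-metric costs. It would be interesting to learn how much shared connections can cost an online algorithm when the triangle inequality holds and prices remain additive.

## REFERENCES

Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., and Naor, J. (2006). A general approach to online network optimization problems. *ACM Transactions on Algorithms*, 2(4):640–660.

Castenow, J., Feldkord, B., Knollmann, T., Malatyali, M., and Meyer auf der Heide, F. (2020). The online multi-commodity facility location problem. In *SPAA*. arXiv:2005.08391.

Doron-Arad, I. and Naor, J. (2026). A tight $\widetilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.12183.

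Henzinger, M., Neumann, S., Räcke, H., and Schmid, S. (2021). Tight bounds for online graph partitioning. In *SODA*.

Hoppenworth, G., Long, Y., Mahabadi, S., and Tarnawski, J. (2026). Hardness of online directed Steiner network. arXiv:2609.22605.

Kesselheim, T., Molinaro, M., Patton, K., and Singla, S. (2026). Online algorithms via minimax and posterior matching. arXiv:2608.01616.

Korman, S. (2004). On the use of randomization in the online set cover problem. Master's thesis, Weizmann Institute of Science.

Levin, R. (2026). An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.20610.

Markarian, C. and Khallouf, P. (2021). Online facility service leasing inspired by the COVID-19 pandemic. In *ICINCO*, pages 195–202.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188.

Meyerson, A. (2005). The parking permit problem. In *FOCS*, pages 274–282.

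Yao, A. C.-C. (1977). Probabilistic computations: Toward a unified measure of complexity. In *FOCS*, pages 222–227.
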